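# The Statistical Price of Aligning Flow Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2025) bound the total variation (TV) error of a flow-based generative model by a divergence loss, and they propose to match the flow and its divergence together. We determine how much more this asks of a learner than estimating the distribution. Consider data in the ball of radius $\sqrt d$ in $\mathbb R^d$ and the optimal transport path with terminal noise $\sigma\le1/64$. If a model is the exact flow of a distribution within Kullback–Leibler (KL) divergence $\kappa\le1$ of the data, we prove that its divergence loss is $O(d^{1/4}\sqrt{\kappa\log(1/\sigma)})$. Examples built from error-correcting codes attain this order for large $d$, whenever it is below a small constant. We then consider learning from a worst-case class of $M$ distributions. Making both the likelihood-weighted flow loss and the divergence loss at most $\varepsilon$ takes
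$$\Theta\big(\sqrt d\,\log(1/\sigma)\,\varepsilon^{-2}\log M\big)$$
samples, for large $d$, small $\varepsilon$, and $\log M\le e^{\sqrt d/10}$. TV error $\varepsilon$ needs only $O(\varepsilon^{-2}\log M)$ samples. For the squared divergence loss and fixed $\sigma$, the sharp overhead is $d$.

## 1. Introduction

Flow matching (FM) trains a vector field $v_t$ to approximate the field $u_t$ that carries noise to data along a probability path $p_t$ (Lipman et al., 2023). A small mean squared error between the fields does not ensure that the learned path $\hat p_t$ is close to $p_t$ in TV. Huang et al. (2025) therefore introduce the divergence loss
$$
\mathcal L_{\rm DM}:=\int_0^1\mathbb E_{p_t}|R_t|\,dt,\qquad R_t:=\nabla\cdot(u_t-v_t)+(u_t-v_t)\cdot\nabla\log p_t,
$$
and prove that
$$
{\rm TV}(p_1,\hat p_1)\le\tfrac12\mathcal L_{\rm DM}.\tag{1}
$$
Their method, flow and divergence matching, adds a conditional surrogate of $\mathcal L_{\rm DM}$ to the FM objective. Their efficient implementation squares the residual.

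Inequality (1) is useful only if its right side can be made small with the available data. For the flow itself, this is no harder than density estimation: the exact field of any estimate $q$ of the data distribution $p$ has likelihood-weighted FM loss at most ${\rm KL}(p\|q)$, in every dimension. We ask whether the divergence can be learned at the same cost. We show that it cannot, and we find the exact order of the overhead.

### 1.1 Our Contribution

All results concern data in the ball of radius $\sqrt d$ and the optimal transport (OT) path with terminal noise $\sigma\le1/64$. Put
$$\Lambda:=\log(1/\sigma),\qquad B:=d^{1/4}\Lambda^{1/2}.$$

- **A reverse bound.** If ${\rm KL}(p\|q)\le\kappa\le1$, the exact field of $q$ has $\mathcal L_{\rm DM}\le CB\sqrt\kappa$ (Theorem 3.2). No density, smoothness, or likelihood-ratio bound is assumed.
- **A matching example.** For large $d$ and $\kappa\le c/B^2$, this order is attained (Theorem 4.3). Thus (1) can be loose by a factor of order $B$ even when the model is an exact FM field.
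- **Sharp sample complexity.** For finite classes, in the ranges of Theorem 5.1, aligning the flow and its divergence costs a factor $B^2=\sqrt d\,\Lambda$ more samples than TV estimation. The lower bound covers every estimator whose weighted flow loss is at most $c\sqrt d\,\Lambda$, whatever its architecture or training objective. For the squared residual and fixed $\sigma$, the factor is $d$.

### 1.2 Some Additional Related Works

Bounds on Jacobian or divergence errors are common hypotheses in TV guarantees for deterministic samplers (Li et al., 2024; Guan et al., 2026). Several works show how to meet them. Cai & Li (2025) control the Jacobian error of a kernel estimator for Hölder densities. Ghosh et al. (2025) control score derivatives in one dimension. Yakovlev et al. (2025) bound divergence and Jacobian errors through weighted Gagliardo–Nirenberg inequalities, which involve higher Sobolev norms and polynomial factors in the dimension. These results show that derivatives cost little in the exponent of the sample size. To our knowledge, neither the sharp dimension dependence of the divergence loss nor a sample-size separation between it and the flow loss was known.

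The preprint arXiv:2612.27425 separates learning a distribution from learning its score. In our setting the smoothed, time-integrated score is as easy to learn as the distribution, and the separation appears one derivative later. The preprint arXiv:2612.37978 uses mixtures with exponentially many components to make the score Jacobian of a single distribution large. We need many statistically close distributions whose residuals differ.

We use several known tools:

- The relation between KL and flow error is the mismatched estimation identity of Verdú (2010). It is used for FM in arXiv:2612.24225.
- Our covariance estimate comes from stochastic localization (Eldan, 2020; Benton et al., 2024).
- Our estimator is the one of Yang & Barron (1999).
- Our examples draw on superposition coding (Cover, 1972) and on all-or-nothing transitions in Gaussian channels (Niles-Weed & Zadik, 2020). We prove the transition estimate that we need.

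### 1.3 Organization

Section 2 fixes the setting. Section 3 gives the upper bound, Section 4 the examples, and Section 5 the statistical consequences. Proofs are in Appendix A.

## 2. Flow Matching and the Divergence Loss

Let $\mathcal P_d$ be the set of distributions on $\{x\in\mathbb R^d:|x|\le\sqrt d\}$. We write $|\cdot|$ for Euclidean and Frobenius norms. The constants $c,C,d_0$, and those hidden in $\lesssim$ and $\asymp$, are positive and universal.

For $X\sim p\in\mathcal P_d$ and an independent $Z\sim\mathcal N(0,I)$, the OT path and its field are
$$
X_t=tX+\sigma_tZ\sim p_t,\qquad \sigma_t=1-(1-\sigma)t,\qquad u^p_t(x)=\frac{\mathbb E[X\mid X_t=x]-(1-\sigma)x}{\sigma_t}.
$$
A model is any measurable field $v$ that is $C^1$ in space. Besides $\mathcal L_{\rm DM}(p;v)$, we consider
$$
\mathcal L_{\rm DM2}=\int_0^1\mathbb E_{p_t}R_t^2\,dt,\qquad
\mathcal L_{\rm FM}=\int_0^1\mathbb E_{p_t}|u_t^p-v_t|^2dt,\qquad
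\mathcal L_{\rm W}=\int_0^1\frac t{\sigma_t}\mathbb E_{p_t}|u_t^p-v_t|^2dt.
$$
The last is the FM loss with likelihood weighting (Song et al., 2021). Note that $\mathcal L_{\rm W}\le\mathcal L_{\rm FM}/\sigma$.

**Signal-to-noise coordinates.** Set $\gamma=t^2/\sigma_t^2$, $\Gamma=\sigma^{-2}$, and $y=tx/\sigma_t^2$. Then $X_t$ becomes $Y_\gamma=\gamma X+\sqrt\gamma Z$, with density $\rho_\gamma$. Define
$$
\mathcal Sg=\nabla\cdot g+g\cdot\nabla\log\rho_\gamma,\qquad \mathcal Af=\mathcal S\nabla f.
$$
Integration by parts reads $\mathbb E[f\,\mathcal Sg]=-\mathbb E[\nabla f\cdot g]$. Here and below, functions inside expectations are evaluated at $(\gamma,Y_\gamma)$.

With $g=\sigma_t(v-u^p)$ and $\dot\gamma=2t/\sigma_t^3$, the chain rule gives $R_t=-\frac12\dot\gamma\,\mathcal Sg$. Hence
$$
\begin{aligned}
\mathcal L_{\rm DM}&=\tfrac12\int_0^\Gamma\mathbb E|\mathcal Sg|\,d\gamma,&
\mathcal L_{\rm DM2}&=\tfrac14\int_0^\Gamma\dot\gamma\,\mathbb E(\mathcal Sg)^2d\gamma,\\
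\mathcal L_{\rm W}&=\tfrac12\int_0^\Gamma\mathbb E|g|^2d\gamma,&
\mathcal L_{\rm FM}&=\tfrac12\int_0^\Gamma\gamma^{-1/2}\mathbb E|g|^2d\gamma.
\end{aligned}\tag{2}
$$

**Standard identities.** Let $m$ and $\Sigma$ be the mean and covariance of $X$ given $Y_\gamma=y$. This posterior is proportional to $e^{x\cdot y-\gamma|x|^2/2}p(dx)$, so
$$
\nabla m=\Sigma,\qquad \nabla\log\rho_\gamma=m-\frac y\gamma=-\frac{\mathbb E[Z\mid Y_\gamma]}{\sqrt\gamma},\qquad
\operatorname{tr}\Sigma\le\min\Big\{d,\frac{\mathbb E[|Z|^2\mid Y_\gamma]}\gamma\Big\}.\tag{3}
$$
The $\rho_\gamma$ are the marginals of a diffusion with drift $m$ and unit noise. Thus $\frac d{d\gamma}\mathbb E\varphi=\mathbb E\,\mathcal G\varphi$, where $\mathcal G=\partial_\gamma+m\cdot\nabla+\frac12\Delta$. For bounded $F$, the posterior mean $f=\mathbb E[F(X)\mid Y_\gamma=y]$ satisfies
$$
\mathcal Gf=0,\qquad\nabla f={\rm Cov}(F(X),X\mid Y_\gamma=y),\qquad\int_0^\infty\mathbb E|\nabla f|^2d\gamma\le{\rm Var}_pF.\tag{4}
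$$
In particular, $\frac d{d\gamma}\mathbb E\operatorname{tr}\Sigma=-\mathbb E|\Sigma|^2$. Comparison with the estimator $Y_\gamma/(1+\gamma)$ gives $\mathbb E\operatorname{tr}\Sigma\le d/(1+\gamma)$. Integrating by parts in $\gamma$,
$$
\int_0^T(1+\gamma)\,\mathbb E|\Sigma|^2d\gamma\le d+d\log(1+T).\tag{5}
$$
Finally, a bounded $C^1$ field $G$ with bounded derivative satisfies
$$
\mathbb E(\mathcal SG)^2\le\mathbb E|\nabla G|^2+\gamma^{-1}\mathbb E|G|^2.\tag{6}
$$
Indeed, $\mathcal SG$ is the conditional mean of $\nabla\cdot G-G\cdot Z/\sqrt\gamma$ given $Y_\gamma$. By Gaussian integration by parts, the second moment of this variable is $\mathbb E\operatorname{tr}\big((\nabla G)^2\big)+\gamma^{-1}\mathbb E|G|^2$.

Because the data are bounded, posterior moments and all their spatial derivatives are bounded. This justifies the differentiations and integrations by parts below.

## 3. Error Analysis for the Divergence Loss

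### 3.1 Evolution of the Flow Error

Take $v=u^q$ with $q\in\mathcal P_d$, so that the model generates the path of $q$ exactly. Write $h=\rho^q_\gamma/\rho^p_\gamma$. Then
$$g=m_q-m_p=\nabla\log h,\qquad D:=\nabla g=\Sigma_q-\Sigma_p.$$
Expectations remain under $p$.

**Proposition 3.1.** *We have $\frac12\int_0^T\mathbb E|g|^2d\gamma={\rm KL}(\rho^p_T\|\rho^q_T)$. For every $\Phi\in C^2(\mathbb R^d)$,*
$$
\frac d{d\gamma}\mathbb E\,\Phi(g)=\tfrac12\mathbb E\operatorname{tr}\big(D\,\nabla^2\Phi(g)\,D\big)-\mathbb E\big[\nabla\Phi(g)\cdot\Sigma_qg\big].\tag{7}
$$

The first assertion is Verdú's identity. The second lets us bound the derivative $D$ in terms of $g$.

### 3.2 A Reverse Bound

A quadratic $\Phi$ in (7) loses the operator norm of $\Sigma_q$, which can be of order $d$. A function $\Phi$ of linear growth needs only a mean-square bound such as (5), and loses $\sqrt d$. Taking a square root then gives the exponent $1/4$.

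**Theorem 3.2.** *Let $p,q\in\mathcal P_d$, $\sigma\le1/64$, and $0<\kappa\le1$. Suppose that ${\rm KL}(p\|q)\le\kappa$, or merely that this holds after convolving both distributions with $\mathcal N(0,\sigma^2I/9)$. Then*
$$
\mathcal L_{\rm DM}(p;u^q)\le C\,d^{1/4}\sqrt{\kappa\log(1/\sigma)}.
$$
*Moreover, $\mathcal L_{\rm W}\le\kappa$, $\mathcal L_{\rm FM}\le C\sqrt d\,\kappa$, and $\mathcal L_{\rm DM2}\le C\sigma^{-3}d\,\kappa$.*

The linearized form of this theorem is also an ingredient of our lower bound.

**Corollary 3.3.** *For $p\in\mathcal P_d$ and bounded $F$ with posterior mean $f$,*
$$\int_0^\Gamma\mathbb E|\mathcal Af|\,d\gamma\le CB\sqrt{{\rm Var}_pF}.$$

## 4. Hard Instances from Codes

The idea is as follows. A codeword of length $b$ becomes identifiable during a period of length $O(1/b)$ in $\log\gamma$. We can fit about $\sqrt d$ codes of length $\sqrt d$ into $\mathbb R^d$, with transitions that seldom overlap. Perturbations attached to different codes add in squares in KL. Their residuals occur at different times, so they add linearly in $\mathcal L_{\rm DM}$. Repeating the construction across scales supplies the factor $\Lambda$.

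### 4.1 A Single Block

Greedy selection and Hoeffding's inequality give a code $\mathcal C\subset\{\pm1\}^b$ of size $N\ge e^{b/8}$ whose distinct words satisfy $w\cdot w'\le b/2$. Let $r=1/160$, and let $J$ be the largest integer with $64\cdot160^{J-1}\le1/\sigma$. Then $J\ge1$ and $J\asymp\Lambda$.

A *block of amplitude* $a\in[1/4,1/2]$ is the random vector
$$
X=a\sum_{k=0}^{J-1}r^kw_k\in[-1,1]^b,
$$
where the digits $w_k$ are independent and uniform on $\mathcal C$. Since $r<1/2$, $X$ determines its digits. Put
$$
\pi_{k,w}=\mathbb P(w_k=w\mid Y_\gamma=y),\qquad Q_k=\sum_w\pi_{k,w}^2,\qquad\lambda_k=\gamma a^2r^{2k}.
$$
The windows $I_k=\{\gamma:1/100\le\lambda_k<256\}$ are disjoint, consecutive, and contained in $[0,\Gamma]$.

Call the block *active* at $(\gamma,y)$ if $\gamma\in I_k$ and $Q_k\in[1/4,3/4]$ for some $k$. In that case set $V=\big(\sum_w(\mathcal A\pi_{k,w})^2\big)^{1/2}$. Otherwise set $V=0$.

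**Lemma 4.1.** *There is a universal $C_1\ge1$ such that, for all $b$ above a universal constant and all $a$ and $k$,*
$$
\int_{I_k}\mathbb P(\text{active})\,\frac{d\gamma}\gamma\le\frac{C_1}b,\qquad\int_{I_k}\mathbb EV\,d\gamma\ge\frac14.
$$

### 4.2 Interleaving the Blocks

We use $K$ independent blocks, with one of two choices:
$$
\text{(I)}\quad b=\lfloor\sqrt d\rfloor,\ \ K=\lfloor b/(4C_1)\rfloor;\qquad\qquad\text{(II)}\quad b=d,\ \ K=1.
$$
Let $H=KJ$ be the total number of digits. For large $d$, we have $H\asymp B^2$ in case (I), and $\Lambda\lesssim H\lesssim B^2$ in both cases.

**Proposition 4.2.** *There is a universal $c_2\in(0,1)$ with the following property. Let $d\ge d_0$, $2\le M\le\exp(e^{\sqrt d/10})$, and $0<\eta\le c_2/B$. For either choice, there are distributions $p^\circ,p^1,\dots,p^M$ on $[-1,1]^d$ with*
$$\tfrac12\le dp^i/dp^\circ\le\tfrac32,\qquad\chi^2(p^i\|p^\circ)\le\eta^2,$$
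*such that, whenever $i\ne i'$ and $\mathcal L_{\rm W}(p^i;v)\le c_2H$,*
$$
\mathcal L_{\rm DM}(p^i;v)+\mathcal L_{\rm DM}(p^{i'};v)\ge\eta\sqrt H/100,\tag{8}
$$
$$
\mathcal L_{\rm DM2}(p^i;v)^{1/2}+\mathcal L_{\rm DM2}(p^{i'};v)^{1/2}\ge c\,\eta\sqrt b.\tag{9}
$$

Taking $v$ to be one of the exact fields shows that Theorem 3.2 is sharp.

**Theorem 4.3.** *Let $d\ge d_0$, $\sigma\le1/64$, and $0<\kappa\le c/B^2$. There are distributions $p,q$ on $[-1,1]^d$ with $\frac13\le dq/dp\le3$ and ${\rm KL}(p\|q)\le\kappa$ such that*
$$
\mathcal L_{\rm DM}(p;u^q)\ge c\,d^{1/4}\sqrt{\kappa\log(1/\sigma)}.
$$
*Another pair with the same support, ratio, and KL bounds has $\mathcal L_{\rm DM2}(p;u^q)\ge c\,d\kappa$.*

At $\kappa=c/B^2$, Pinsker's inequality shows that the model has TV error $O(1/B)$. Its divergence loss nevertheless stays above a universal constant.

## 5. Sample Complexity of Divergence Matching

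A learner knows a class $\mathcal F\subset\mathcal P_d$ of $M\ge2$ distributions. It observes $n$ independent samples from an unknown $p\in\mathcal F$ and returns a model $v$. It may be randomized and computationally unbounded. We say that it *achieves* a guarantee if, for every $p\in\mathcal F$, the guarantee holds with probability at least $3/4$.

**Theorem 5.1.** *Let $\sigma\le1/64$.*

*(a) Suppose $\kappa:=4\log M/n\le1$. For every class, a single learner achieves all of*
$$
{\rm TV}(p_1,\hat p_1)\le\sqrt\kappa,\quad\mathcal L_{\rm W}\le\kappa,\quad\mathcal L_{\rm FM}\le C\sqrt d\,\kappa,\quad\mathcal L_{\rm DM}\le CB\sqrt\kappa,\quad\mathcal L_{\rm DM2}\le C\sigma^{-3}d\kappa.
$$

*For the next two parts, let $d\ge d_0$ and $2\le M\le\exp(e^{\sqrt d/10})$.*

*(b) For each $0<\varepsilon\le c$, there is a class on which achieving both $\mathcal L_{\rm DM}\le\varepsilon$ and $\mathcal L_{\rm W}\le c\sqrt d\,\Lambda$ requires*
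$$n\ge c\,\sqrt d\,\Lambda\,\varepsilon^{-2}\log M.$$

*(c) For each $0<\varepsilon\le c/\sqrt\Lambda$, there is a class on which achieving both $\mathcal L_{\rm DM2}\le\varepsilon^2$ and $\mathcal L_{\rm W}\le c$ requires*
$$n\ge c\,d\,\varepsilon^{-2}\log M.$$

In these ranges, the worst-case sample sizes are as follows.

| Requirement | Samples |
|---|---|
| ${\rm TV}\le\varepsilon$ and $\mathcal L_{\rm W}\le\varepsilon^2$ | $O(\varepsilon^{-2}\log M)$ |
| $\mathcal L_{\rm W}\le\varepsilon$ and $\mathcal L_{\rm DM}\le\varepsilon$ | $\Theta(\sqrt d\,\log(1/\sigma)\,\varepsilon^{-2}\log M)$ |
| $\mathcal L_{\rm W}\le\varepsilon^2$ and $\mathcal L_{\rm DM2}\le\varepsilon^2$, with $\sigma$ fixed | $\Theta(d\,\varepsilon^{-2}\log M)$ |

**Remark 5.2.** Since $\mathcal L_{\rm W}\le\mathcal L_{\rm FM}/\sigma$, the second row also holds with the unweighted loss $\mathcal L_{\rm FM}$, provided in addition that $\varepsilon\le c\sigma\sqrt d\,\Lambda$.

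## 6. Concluding Remarks

For bounded data and the OT path, we have found the sharp order of the divergence loss of an exact FM field in terms of its KL error, in the regime where that loss is small. For finite classes, this gives the sample complexity of aligning a flow and its divergence. A better training objective cannot remove the resulting overhead. Dimension-free TV rates are attainable, but for models with small flow error they cannot in general be derived through (1).

These are worst-case statements about the marginal losses, and they are compatible with the empirical benefits of divergence penalties. Our estimator is not claimed to be efficient. We leave open the sample complexity of $\mathcal L_{\rm DM}$ when the flow error may be arbitrarily large.

## Appendix A. Missing Proofs

Integrals are with respect to $d\gamma$ unless indicated otherwise.

### Proof of Proposition 3.1

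The functions $\int e^{x\cdot y-\gamma|x|^2/2}p(dx)$ and $\int e^{x\cdot y-\gamma|x|^2/2}q(dx)$ are annihilated by $\partial_\gamma+\frac12\Delta$. The ratio of the second to the first is $h$, so $\mathcal Gh=0$. Hence $\mathcal G\log h=-\frac12|g|^2$. Since $h(0,0)=1$, integration gives the first claim.

The generator associated with $q$ is $\mathcal G+g\cdot\nabla$, and it annihilates $m_q$. Also $\mathcal Gm_p=0$. Therefore $\mathcal Gg=-\Sigma_qg$, and (7) follows from the chain rule. ∎

### Proof of Theorem 3.2

By the hypothesis and Proposition 3.1, $\int_0^{9\Gamma}\mathbb E|g|^2\le2\kappa$. In particular, $\mathcal L_{\rm W}\le\kappa$.

**Step 1: quadratic estimates.** Equation (7) gives
$$
\frac d{d\gamma}\mathbb E|g|^2=\mathbb E|D|^2-2\mathbb E[g\cdot\Sigma_qg]\ \ge\ \mathbb E|D|^2-2d\,\mathbb E|g|^2.\tag{10}
$$
So $\mathbb E|g|^2$ at time $\gamma$ is at most $e^2$ times its average over $[\gamma,\gamma+1/d]$. Hence $\sup_{\gamma\le\Gamma}\mathbb E|g|^2\lesssim d\kappa$. Integrating (10) now gives $\int_0^\Gamma\mathbb E|D|^2\lesssim d\kappa$.

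Splitting the following integrals at $\gamma=1/d$, we obtain
$$
\int_0^\Gamma\frac{\mathbb E|g|^2}{\sqrt\gamma}\lesssim\sqrt d\,\kappa,\qquad
\int_0^\Gamma\Big(\frac{\mathbb E|g|^2}\gamma\Big)^{1/2}\lesssim\sqrt{\kappa\log(d\Gamma)}\lesssim B\sqrt\kappa.\tag{11}
$$
The bounds on $\mathcal L_{\rm FM}$ and $\mathcal L_{\rm DM2}$ follow from (2), (6), and $\dot\gamma\le2\Gamma\sqrt\gamma$.

In Steps 2 and 3 we assume, in addition, that
$$q\ge\delta p\quad\text{for some }\delta\in(0,1)\text{ with }\log(1/\delta)\le5d\Lambda/\kappa.\tag{12}$$
Step 4 removes this assumption.

**Step 2: the model covariance under the true law.** We claim that
$$\int_0^{4\Gamma}(1+\gamma)\,\mathbb E|\Sigma_q|^2\lesssim d\Lambda.\tag{13}$$
Let $\omega=\min\{1+\gamma,\,8\Gamma+1-\gamma\}$ on $[0,8\Gamma+1]$. Multiply the identity in (10) by $\omega$ and integrate by parts. Use $|\omega'|\le1$ and
$$2g\cdot\Sigma_qg\le|\Sigma_p|^2+\tfrac12|D|^2+3|g|^4.$$
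The boundary term at zero has a favorable sign, so
$$
\tfrac12\int\omega\,\mathbb E|D|^2\le2\kappa+\int\omega\,\mathbb E|\Sigma_p|^2+3\int\omega\,\mathbb E|g|^4.
$$
By (5) and $\Sigma_q=\Sigma_p+D$, it suffices to show that $\int\omega\,\mathbb E|g|^4\lesssim d\Lambda$. The interval $[0,1]$ contributes $O(d\kappa)$, because $|g|^2\le4d$.

For $\gamma\ge1$, put $U=\gamma|g|^2$. By (3) and Jensen's inequality, $\exp(\gamma|\nabla\log\rho^p_\gamma|^2/4)$ has mean at most $2^{d/2}$ under $\rho^p_\gamma$. The same holds with $q$ in place of $p$. Since $\rho_\gamma^p\le\rho_\gamma^q/\delta$, convexity gives
$$\mathbb Ee^{U/16}\le2^{d/2}/\delta.$$
Set $T=32\log(2^{d/2}/\delta)\lesssim d\Lambda/\kappa$. From $U^2\le TU+Ce^{-T/32}e^{U/16}$ we get $\mathbb EU^2\le T\,\mathbb EU+C$. Therefore
$$\int_1^{9\Gamma}\gamma\,\mathbb E|g|^4\le2T\kappa+C\log(9\Gamma)\lesssim d\Lambda,$$
which proves (13).

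**Step 3: a test function of linear growth.** Cover $[0,\Gamma]$ by the $O(\Lambda)$ intervals $[0,1],[1,2],[2,4],\dots$, with right endpoints at most $2\Gamma$. For one such interval $I=[\gamma_0,\gamma_1]$, define
$$
\kappa_I=\int_{\gamma_0}^{2\gamma_1}\mathbb E|g|^2,\qquad S_I=\gamma_1\int_{\gamma_0}^{2\gamma_1}\mathbb E|\Sigma_q|^2,\qquad\alpha=\sqrt{\kappa_I/\gamma_1}.
$$
Then $\sum_I\kappa_I\le4\kappa$, and $\sum_IS_I\lesssim d\Lambda$ by (13). Intervals with $\kappa_I=0$ contribute nothing to the loss, so assume $\alpha>0$.

The function $\Phi(z)=|z|-\alpha\log(1+|z|/\alpha)$ is $C^2$ and satisfies
$$
0\le\Phi(z)\le|z|,\qquad\nabla\Phi(z)=\frac z{\alpha+|z|},\qquad\frac{\alpha\,{\rm Id}}{(\alpha+|z|)^2}\preceq\nabla^2\Phi(z)\preceq\frac{\rm Id}{\alpha+|z|}.
$$
Write $s=\alpha+|g|$. Integrate (7) from $\gamma_0$ to an endpoint in $[\gamma_1,2\gamma_1]$, and average over that endpoint. With Cauchy–Schwarz, this gives
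$$
\frac\alpha2\int_I\mathbb E\frac{|D|^2}{s^2}\le\frac1{\gamma_1}\int_{\gamma_1}^{2\gamma_1}\mathbb E|g|+\int_{\gamma_0}^{2\gamma_1}\mathbb E\big[|\Sigma_q||g|\big]\le\alpha\big(1+\sqrt{S_I}\big).\tag{14}
$$

Let $G=\nabla\Phi(g)=g/s$. Then $|G|\le1$ and $|\nabla G|\le|D|/s$. The product rule gives $|\mathcal Sg|\le s|\mathcal SG|+|D|$. This also holds at zeros of $g$, where $\nabla G=D/\alpha$. By Cauchy–Schwarz and (6),
$$
\mathbb E|\mathcal Sg|\le(\mathbb Es^2)^{1/2}\Big[2\Big(\mathbb E\frac{|D|^2}{s^2}\Big)^{1/2}+\gamma^{-1/2}\Big].
$$
We have $\int_I\mathbb Es^2\le4\kappa_I$ and $\int_I\alpha\gamma^{-1/2}\le2\sqrt{\kappa_I}$. Together with (14), these yield
$$
\int_I\mathbb E|\mathcal Sg|\lesssim\sqrt{\kappa_I}\,(1+S_I)^{1/4}+\int_I\Big(\frac{\mathbb E|g|^2}\gamma\Big)^{1/2}.
$$
Sum over $I$, using Hölder's inequality with exponents $2,4,4$ and then (11):
$$
\int_0^\Gamma\mathbb E|\mathcal Sg|\lesssim\sqrt\kappa\,(d\Lambda)^{1/4}\Lambda^{1/4}+B\sqrt\kappa\lesssim B\sqrt\kappa.
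$$

**Step 4: removing (12).** Put $\ell=4d\Lambda/\kappa$, $\delta=e^{-\ell-1}$, and $\tilde q=(1-\delta)q+\delta p$. By convexity of KL, Steps 1–3 apply to $\tilde q$. Its error field is $\tilde g=\beta g$, where
$$
\beta=\frac{(1-\delta)h}{(1-\delta)h+\delta},\qquad\mathcal S\tilde g=\beta\,\mathcal Sg+\beta(1-\beta)|g|^2.
$$
On $\{h\ge\delta\}$ we have $\beta\ge1/3$, so $|\mathcal Sg|\le3|\mathcal S\tilde g|+|g|^2$. This region contributes $O(B\sqrt\kappa)$.

For the remaining region, let $\chi=\chi(\log h)\in[0,1]$ be a smooth cutoff. Take it equal to $1$ for $\log h\le-\ell-1$ and to $0$ for $\log h\ge-\ell$, with $|\chi'|\le2$. The nonnegative variable $h-1-\log h$ has mean at most $\kappa$, so
$$\mathbb P(\log h\le-\ell)\le\mu:=2\kappa/\ell=\kappa^2/(2d\Lambda).$$
Since $|Z|^2$ has mean $d$ and variance $2d$, and $\Lambda\ge4$,
$$\mathbb E[\chi|Z|^2]\le d\mu+\sqrt{2d\mu}\le2\kappa/\sqrt\Lambda\le1.\tag{15}$$

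Integration by parts gives $\mathbb E[\chi\,\mathcal Sg]=-\mathbb E[\chi'|g|^2]\le2\mathbb E|g|^2$. Because $\Sigma_q\succeq0$, the negative part of $\mathcal Sg$ is at most $\operatorname{tr}\Sigma_p+|g||\nabla\log\rho^p_\gamma|$. Using $|x|=x+2x_-$ together with (3) and (15),
$$
\mathbb E[\chi|\mathcal Sg|]\le2\mathbb E|g|^2+2\min\Big\{d\mu,\frac{2\kappa}{\gamma\sqrt\Lambda}\Big\}+2\Big(\frac{\mathbb E|g|^2}\gamma\Big)^{1/2}.
$$
By (11), the integral of the right side over $[0,\Gamma]$ is $O(\kappa\sqrt\Lambda+B\sqrt\kappa)=O(B\sqrt\kappa)$. ∎

### Proof of Corollary 3.3

We may assume that $F$ is centered and has positive variance. Take $q=(1+\eta F)p$. For small $\eta$, ${\rm KL}(p\|q)\le\eta^2{\rm Var}_pF$ and $g=\nabla\log(1+\eta f)$. As $\eta\downarrow0$, $\eta^{-1}\mathcal Sg\to\mathcal Af$ pointwise. Apply Theorem 3.2 and Fatou's lemma. ∎

### Proof of Lemma 4.1

The substitution $(\gamma,y)\mapsto(a^2\gamma,ay)$ preserves both integrals, so we compute with $a=1$.

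**The start of a window.** Independence of the digits and the capacity bound for the Gaussian channel give
$$I(w_k;Y_\gamma)\le I\big(w_k;Y_\gamma\mid(w_i)_{i\ne k}\big)\le\lambda_kb/2.$$
A draw from the posterior guesses $w_k$ with probability $\mathbb EQ_k$. At $\lambda_k=1/100$, Fano's inequality therefore gives, for large $b$,
$$\mathbb EQ_k\le\frac{b/200+\log2}{b/8}\le\frac1{20}.\tag{16}$$

**The end of a window.** Decode the digits successively. At stage $k$, subtract the previously decoded terms from $Y_\gamma/\gamma$, divide by $r^k$, and choose the codeword of largest correlation.

Suppose the earlier digits have been subtracted correctly. The true word then beats each competitor by at least $b/2-2br/(1-r)\ge b/4$, up to Gaussian noise of variance at most $4b/\lambda_k$. For $\lambda_k\ge256$, the probability that the first error occurs at stage $k$ is thus at most
$$2^be^{-\lambda_kb/128}\le e^{-\lambda_kb/256}.$$
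Let $e_k=1-\max_w\pi_{k,w}$ be the posterior error of the best guess. Summing over the stages up to $k$,
$$\mathbb Ee_k\le2e^{-\lambda_kb/256}\qquad\text{whenever }\lambda_k\ge256.\tag{17}$$

**The second inequality.** Choose a smooth $\psi$ that vanishes below $1/4$, equals $1$ above $3/4$, and has $0\le\psi'\le3$. By (16), (17), and $1-Q_k\le2e_k$, the mean $\mathbb E\psi(Q_k)$ rises across $I_k$ from at most $1/5$ to at least $19/20$.

Since $\mathcal G\pi_{k,w}=0$, the chain rule and integration by parts give
$$
\frac d{d\gamma}\mathbb E\psi(Q_k)=\sum_w\mathbb E\big[\nabla(\psi'(Q_k)\pi_{k,w})\cdot\nabla\pi_{k,w}\big]=-\mathbb E\Big[\psi'(Q_k)\sum_w\pi_{k,w}\,\mathcal A\pi_{k,w}\Big]\le3\,\mathbb EV.
$$
Integrating over $I_k$ gives $\int_{I_k}\mathbb EV\ge1/4$.

**The first inequality.** At an active point, let $w$ have the largest posterior weight $\pi_*$. From $\pi_*^2\le Q_k\le\pi_*$ we get $\pi_*\in[1/4,\sqrt3/2]$, so $\pi_*(1-\pi_*)\ge1/9$. By (4),
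$$w\cdot\nabla\pi_{k,w}=\sum_ir^i\,{\rm Cov}\big(\mathbf 1_{w_k=w},\,w\cdot w_i\mid Y_\gamma\big).$$
Each covariance equals $\pi_*(1-\pi_*)$ times the difference of the posterior means of $w\cdot w_i$ on $\{w_k=w\}$ and on its complement. This difference is at least $b/2$ for $i=k$, and at least $-2b$ for $i>k$. So the terms with $i\ge k$ total at least $r^kb/36$.

For $i<k$, subtracting the most likely value of $w_i$ shows that the covariance has absolute value at most $2be_i$. Hence
$$w\cdot\nabla\pi_{k,w}\ge r^kb\,\big(\tfrac1{36}-2E_k\big),\qquad E_k:=\sum_{i<k}r^{i-k}e_i.$$
At active points with $E_k\le1/144$, it follows that $\gamma|\nabla\pi_{k,w}|^2\ge\lambda_kb/72^2\gtrsim b$. By (4), $\sum_w\int_0^\infty\mathbb E|\nabla\pi_{k,w}|^2\le1$. These points therefore contribute $O(1/b)$ to the first integral.

On $I_k$ we have $\lambda_{k-j}\ge256\cdot160^{2(j-1)}$ for $1\le j\le k$. By (17) and Markov's inequality,
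$$\mathbb P(E_k>1/144)\le288\sum_{j\ge1}160^j\exp\big(-160^{2(j-1)}b\big)\lesssim e^{-b}.$$
Since $\int_{I_k}d\gamma/\gamma=\log25600$, the remaining points contribute $O(e^{-b})$. ∎

### Proof of Proposition 4.2

Integrals in $\gamma$ run over $[0,\Gamma]$.

**Step 1: choosing the amplitudes.** Draw $\log a_1^2,\dots,\log a_K^2$ independently and uniformly from $[-\log16,-\log4]$. For fixed $\gamma$, the range of $a_j^2\gamma$ meets at most two windows of the unit-amplitude block. By Lemma 4.1, block $j$ is therefore active with probability at most $2C_1/b$, where the probability includes its amplitude.

The blocks are independent, $K\le b/(4C_1)$, and
$$\max_jV_j\ge\sum_jV_j\,\mathbf 1\{\text{no block other than $j$ is active}\}.$$
Each indicator is independent of $V_j$ and has mean at least $1/2$. By Lemma 4.1, some fixed choice of amplitudes thus satisfies
$$\int\mathbb E\max_jV_j\ge H/8.\tag{18}$$

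Let $p^\circ$ be the product of these blocks, padded with zeros to dimension $d$. From now on $\mathbb E$, $\mathbb P$, $\mathcal S$, and $\mathcal A$ refer to $p^\circ$. On functions of one block, $\mathcal A$ agrees with that block's operator. Let $\Omega$ be the set of $(\gamma,y)$ at which some block is active. Lemma 4.1 gives
$$\int\mathbb P(\Omega)\,\frac{d\gamma}\gamma\le C_1H/b.\tag{19}$$

**Step 2: choosing the labels.** Let $w_{j,k}$ be the $k$th digit of block $j$. For $\xi=(\xi_{j,k,w})\in\mathbb R^{HN}$, define
$$
F_\xi=\frac1{\sqrt H}\sum_{j,k}\Big(\xi_{j,k,w_{j,k}}-\frac1N\sum_w\xi_{j,k,w}\Big),\qquad\|\xi\|_*=\int\mathbb E\big[\mathbf 1_\Omega|\mathcal Af_\xi|\big],
$$
where $f_\xi$ is the posterior mean of $F_\xi$. Independence gives ${\rm Var}\,F_\xi\le|\xi|^2/(HN)$. By Corollary 3.3, the seminorm $\|\cdot\|_*$ is Lipschitz with constant $CB/\sqrt{HN}$.

We use two facts about a uniform sign vector $\xi$.

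- Khintchine's inequality (Szarek, 1976): $\mathbb E_\xi|\xi\cdot z|\ge|z|/\sqrt2$ for every $z$.
- Talagrand's inequality (Talagrand, 1995): a convex $L$-Lipschitz function of $\xi$ differs from its mean by more than $x$ with probability at most $Ce^{-cx^2/L^2}$.

Since $\mathcal Af_\xi=H^{-1/2}\sum_{j,k,w}\xi_{j,k,w}\,\mathcal A\pi_{j,k,w}$, the first fact and (18) give $\mathbb E_\xi\|\xi\|_*\ge\sqrt H/12$. By Jensen's inequality, the same bound holds for the mean of $\|\xi-\xi'\|_*$, where $\xi'$ is an independent copy.

By the second fact, $\|\xi-\xi'\|_*<\sqrt H/24$ has probability at most
$$C\exp(-cH^2N/B^2)\le C\exp\big(-c'e^{b/8}/\sqrt d\big).$$
For $d\ge d_0$ and $\log M\le e^{\sqrt d/10}$, this is less than $M^{-2}$. So there are sign vectors $\xi^1,\dots,\xi^M$ with
$$\|\xi^i-\xi^{i'}\|_*\ge\sqrt H/24\qquad(i\ne i').\tag{20}$$

Define $p^i=(1+\eta F_{\xi^i})p^\circ$. We have $|F_{\xi^i}|\le2\sqrt H\lesssim B$ and ${\rm Var}\,F_{\xi^i}\le1$. The stated density and $\chi^2$ bounds follow when $c_2$ is small.

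**Step 3: no field fits two hypotheses.** Let $h_i=1+\eta f_{\xi^i}$ and $g^\circ=\sigma_t(v-u^{p^\circ})$. Under $p^i$, the density of $Y_\gamma$ is $h_i\rho^\circ_\gamma$, and the error field is $g_i=g^\circ-\nabla\log h_i$. Writing $\mathcal S_i$ for the corresponding operator, we have
$$
\mathcal S_ig_i=\frac{\mathcal S(h_ig^\circ-\nabla h_i)}{h_i}=\mathcal Sg^\circ-\eta\,\mathcal Af_{\xi^i}+\mathcal E_i,\qquad
\mathcal E_i:=\Big(1-\frac1{h_i}\Big)\mathcal Ah_i+\frac{g^\circ\cdot\nabla h_i}{h_i}.\tag{21}
$$
The derivatives of $v$ appear only in $\mathcal Sg^\circ$, which is the same for every hypothesis.

The bound on $F_{\xi^i}$, Corollary 3.3, and (4) give, for every index,
$$|1-1/h_i|\le4\eta\sqrt H,\qquad\int\mathbb E|\mathcal Ah_i|\le C\eta B,\qquad\int\mathbb E|\nabla h_i|^2\le\eta^2.$$
The hypothesis on the flow loss gives
$$\int\mathbb E|g^\circ|^2\le8\mathcal L_{\rm W}(p^i;v)+8\eta^2\le16c_2H.$$
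By Cauchy–Schwarz and $\eta B\le c_2$,
$$\int\mathbb E\big(|\mathcal E_i|+|\mathcal E_{i'}|\big)\le C\sqrt{c_2}\,\eta\sqrt H.$$
Subtract the identities (21) for $i$ and $i'$, and apply (20). For small enough $c_2$,
$$\int\mathbb E\big[\mathbf 1_\Omega\big(|\mathcal S_ig_i|+|\mathcal S_{i'}g_{i'}|\big)\big]\ge\eta\sqrt H/25.$$

Let $R^i_t$ be the residual of $v$ under $p^i$, and view $\Omega$ in the coordinates $(t,x)$. Since $h_i,h_{i'}\ge1/2$, we obtain
$$
\int_0^1\Big(\mathbb E_{p^i_t}\big[\mathbf 1_\Omega|R^i_t|\big]+\mathbb E_{p^{i'}_t}\big[\mathbf 1_\Omega|R^{i'}_t|\big]\Big)dt\ge\eta\sqrt H/100.\tag{22}
$$
This implies (8).

Finally, $dt=\frac12t\sigma_t\,d\gamma/\gamma\le d\gamma/\gamma$. By (19), $\Omega$ has measure $O(H/b)$ under $p^i_t(dx)\,dt$, and likewise for $i'$. Applying Cauchy–Schwarz to (22) gives (9). ∎

### Proof of Theorem 4.3

Apply Proposition 4.2 with $M=2$ and $\eta=\sqrt{\kappa/8}$. Set $q=p^1$, $p=p^2$, and $v=u^q$. The density bounds give $\frac13\le dq/dp\le3$, and
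$$
{\rm KL}(p\|q)\le\chi^2(p\|q)\le2\,\mathbb E_{p^\circ}\Big(\frac{dp}{dp^\circ}-\frac{dq}{dp^\circ}\Big)^2\le8\eta^2=\kappa.
$$
All losses of $v$ under $q$ vanish. The first claim is therefore (8) with choice (I), and the second is (9) with choice (II). ∎

### Proof of Theorem 5.1

**(a)** We follow Yang & Barron (1999). Put the uniform prior on $\mathcal F$. Let $q^{(j)}$ be the posterior predictive distribution after $j$ samples, and let $\hat q=\frac1n\sum_{j=0}^{n-1}q^{(j)}\in\mathcal P_d$. By convexity and the chain rule for KL,
$$
\mathbb E\,{\rm KL}(p\|\hat q)\le\frac1n{\rm KL}\Big(p^{\otimes n}\,\Big\|\,\frac1M\sum_{p'\in\mathcal F}p'^{\otimes n}\Big)\le\frac{\log M}n.
$$
Thus ${\rm KL}(p\|\hat q)\le\kappa$ with probability at least $3/4$. Return $v=u^{\hat q}$, which generates $\hat q*\mathcal N(0,\sigma^2I)$. Data processing and Pinsker's inequality give the TV bound. Theorem 3.2 gives the other bounds.

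**(b), (c)** Take $\mathcal F=\{p^1,\dots,p^M\}$ from Proposition 4.2. For (b), use choice (I) and $\eta=300\varepsilon/\sqrt H$. For (c), use choice (II) and $\eta=C\varepsilon/\sqrt d$ with $C$ large. In both cases the stated range of $\varepsilon$ ensures $\eta\le c_2/B$, and the stated flow bound ensures $\mathcal L_{\rm W}\le c_2H$.

By (8) or (9), no field meets the guarantee for two different hypotheses. A successful learner therefore identifies a uniformly random index with probability at least $3/4$.

The mutual information between the index and the samples is at most $n\max_i{\rm KL}(p^i\|p^\circ)\le n\eta^2$. By Fano's inequality, it is at least
$${\rm KL}\big({\rm Ber}(3/4)\,\|\,{\rm Ber}(1/M)\big)\ge c\log M\qquad(M\ge2).$$
Hence $n\ge c\eta^{-2}\log M$. Substituting the two values of $\eta$, with $H\asymp\sqrt d\,\Lambda$ in case (I), completes the proof. ∎
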